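# Limits on the Power of Pre-validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pre-validation tests whether $p$ internal predictors add to a few external ones, by learning a score without the external predictors and adjusting for them afterwards. Existing theory concerns the null distribution of its t-statistic. We bound its power over all first-stage learners, in a linear model with Gaussian errors and conditionally Gaussian external predictors. If a signal, enlarged by some fixed factor above one, is undetectable without the external predictors, then every pre-validation test is asymptotically powerless against it. Here the critical values may depend on both sets of predictors and on the fitted null model, and the statistics receive an arbitrarily small random perturbation.

For independent Gaussian features we find exact constants in terms of $R^2$, the share of null variance explained by the external predictors. Against sparse effects, $o(\sqrt n/\log p)$ in number, the best pre-validation test needs $1/(1-R^2)$ times as many samples as the optimal test. Against dense Gaussian effects, with $p\to\infty$, $p=o(n)$ and known null parameters, the best efficiency with a nonrandom critical value is $\sqrt{1-R^4}$. In that setting we also construct a leave-one-out learner that is fully efficient when the critical value may depend on the predictors.

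## 1 Introduction

A genomic study usually records a few clinical variables that are already known to predict the outcome. The question is whether thousands of gene measurements add anything to them. The clinical variables should make this question easier to answer, since they explain variation that would otherwise count as noise.

Pre-validation (Tibshirani and Efron, 2002) proceeds in two stages. The first builds a score from the genes, predicting each response from other observations. The second regresses the response on this score and the clinical variables, and tests the coefficient of the score. Höfling and Tibshirani (2008) found that the t-statistic is not asymptotically standard normal. Shang, Chatterjee, Hastie and Tibshirani (2025) derived its null limit for least squares and ridge regression with correlated feature sets. They proposed a bootstrap for other learners and suggested extending it to methods such as random forests.

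How far can better learners and better calibration go? The first stage does not see the clinical variables, so one may expect some loss. But the second stage and the bootstrap both see them, so the data processing inequality gives no bound. Table 1 shows that the answer depends on the signal. If the clinical variables explain half of the variance, pre-validation needs twice as many patients to detect sparse effects, whatever the learner. For dense effects, the loss can be removed entirely.

| Test | Sparse effects | Dense effects |
|---|---|---|
| Best test that ignores the external predictors | $1-R^2$ | $1-R^2$ |
| Pre-validation, least squares | not considered | $\sqrt{(2-2R^2)/(2-R^2)}$ |
| Pre-validation, best learner, nonrandom critical value | $1-R^2$ | $\sqrt{1-R^4}$ |
| Pre-validation, best learner, critical value depending on the predictors | $1-R^2$ | $1$ |

**Table 1.** *Sample-size efficiency relative to the optimal test, in the Gaussian settings of Theorems 2 and 3.*

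Our goals are (1) a lower bound for all learners that needs no sparsity and no model for the internal predictors; (2) the exact detection boundary of pre-validation for sparse effects; and (3) its exact efficiency for dense effects, with learners that attain it.

Section 2 defines the tests and reviews earlier work. Section 3 gives the general lower bound. Sections 4 and 5 treat sparse and dense effects, and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Pre-validation

### 2.1 Methodology

Write $y\in\mathbb R^n$ for the responses, $Z\in\mathbb R^{n\times p}$ for the internal predictors and $X\in\mathbb R^{n\times e}$ for the external ones. We assume

$$
y=X\beta_0+Z\phi+\epsilon,\qquad X=M(Z)+\Xi, \tag{1}
$$

where $\epsilon\sim N(0,\sigma^2I)$, the rows of $\Xi$ are i.i.d. $N(0,\Sigma)$, and $Z,\Xi,\epsilon,\phi$ are independent. As $n\to\infty$, we keep $e$, $\beta_0$, $\sigma>0$ and $\Sigma\succ0$ fixed. The dimension $p$, the law of $Z$ and the function $M$ are arbitrary, subject to $\|M(Z)\|_F=O_P(\sqrt n)$. The model $Z=X\Gamma+E$ of Shang et al. has this form when the rows of $X$ are i.i.d. Gaussian and $\Gamma\Gamma^T$ is fixed.

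Under the null $\mathbb P_0$ we have $\phi=0$. Under the alternative $\mathbb P_1$, the vector $\phi$ has a given law, which may depend on $n$. The partial $R^2$ of the external predictors under the null is

$$
R^2=\frac{\beta_0^T\Sigma\beta_0}{s^2},\qquad s^2=\beta_0^T\Sigma\beta_0+\sigma^2 .
$$

Let $Q$ project onto the orthogonal complement of the columns of $[\mathbf 1,X]$. The fitted null model consists of the coefficients $\hat\beta$ of $y$ on $[\mathbf 1,X]$ and of $\hat\sigma^2=\|Qy\|^2/n$. A *pre-validation test* has three steps.

1. A *learner* computes $y_{PV}\in\mathbb R^n$ as a measurable function of $(Z,y)$.
2. Regressing $y$ on $[\mathbf 1,X,y_{PV}]$ gives
$$
t=\frac{y_{PV}^TQy}{\sigma\|Qy_{PV}\|}, \tag{2}
$$
with $t=0$ if the denominator vanishes.
3. The test rejects if $t>q_+$ or $t<q_-$. The *critical values* $q_-\le q_+$ are measurable functions of $(X,Z,\hat\beta,\hat\sigma^2)$ and may be infinite.

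Step 1 includes leave-one-out and $K$-fold versions of every algorithm, and also data reuse. Step 3 includes fixed cutoffs, the plug-in quantiles of Shang et al., and the parametric bootstrap with Gaussian errors. Both steps may use the true null parameters and the law of $\phi$.

As in the theorems of Shang et al., (2) uses the true $\sigma$. Given $\hat\sigma^2$, the version with estimated variance is an increasing function of $t$, so it only amounts to different critical values.

### 2.2 Related Work

The theorems of Höfling and Tibshirani (2008) and Shang et al. (2025) concern the null with $p$ fixed, and both papers study power by simulation. The non-normal limits of Shang et al. take $\beta_0=O(n^{-1/2})$, so that $R\to0$ and the losses in Table 1 disappear. We know of no earlier bound on the power of pre-validation over all learners. Adjusting for clinical variables before fitting the genes is an established alternative; see Boulesteix and Hothorn (2010) and the score test of Goeman, van de Geer and van Houwelingen (2006).

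Our sparse benchmark is the following theorem of Ingster (1997); see also Donoho and Jin (2004, Section 1.1). Let

$$
\rho(\nu)=\begin{cases}\nu-\tfrac12,&\tfrac12<\nu\le\tfrac34,\\[2pt](1-\sqrt{1-\nu})^2,&\tfrac34<\nu<1.\end{cases}
$$

If $r<\rho(\nu)$, then as $p\to\infty$,

$$
d_{TV}\Big(N(0,1)^{\otimes p},\ \big\{(1-p^{-\nu})N(0,1)+p^{-\nu}N(\sqrt{2r\log p},1)\big\}^{\otimes p}\Big)\to0. \tag{3}
$$

Ingster, Tsybakov and Verzelen (2010) and Arias-Castro, Candès and Plan (2011) obtained this boundary in regression, for unrestricted tests.

Our lower bound treats the learner and the critical value as two parties with different data. This view comes from distributed testing, where hypercontractivity is also used (Sahasranand and Tyagi, 2020). In our problem the parties also share real-valued inner products, in directions chosen by the learner. Hermite expansions of Gaussian shifts are familiar from the low-degree method (Kunisky, Wein and Bandeira, 2019).

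## 3 Lower Bound on the Power of the Test

### 3.1 An Arbitrary Learner in the First Step

Arbitrary learners and critical values can be sensitive to every digit of a statistic. To avoid regularity conditions on them, we record the statistics with finite precision. For $h>0$, the test *at precision $h$* carries out step 3 with $(t,\hat\beta,\hat\sigma^2)$ replaced by $(\tilde t,\tilde\beta,\tilde\sigma^2)$, where

$$
(\tilde t,\sqrt n\,\tilde\beta,\sqrt n\,\tilde\sigma^2)=(t,\sqrt n\,\hat\beta,\sqrt n\,\hat\sigma^2)+hV
$$

and $V$ is an independent standard normal vector. For small $h$, each quantity moves by a small fraction of a standard error.

**Theorem 1.** *Assume model (1). Suppose that, for some fixed $\gamma>1$, the total variation distance between the laws of $(Z,y)$ under the null and under the effect $\gamma\phi$ tends to zero. Then for every fixed $h>0$,*

$$
\sup\big|\mathbb P_1(\text{reject})-\mathbb P_0(\text{reject})\big|\to0,
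$$

*where the supremum is over all pre-validation tests at precision $h$.*

The hypothesis involves only $(Z,y)$. The conclusion holds even when the null and the alternative can be separated with vanishing error from $(X,Z,y)$. Since the bound is uniform, it also covers random folds and Monte Carlo critical values.

The proof, in Appendix A, rests on one observation: a random Gaussian shift that is undetectable in total variation barely changes the *value* of any normalized polynomial of bounded degree. The second stage sees $X$ through finitely many polynomials. The critical value can be any function of $X$, but the noise $\epsilon$ ensures that only its low-degree part interacts with the learner.

### 3.2 The Parametric Bootstrap

The perturbation can be exchanged for a small margin. Draw $y^*\sim N([\mathbf 1,X]\hat\beta,\hat\sigma^2I)$ with $(X,Z)$ held fixed, and recompute (2). Let $q^*_\alpha$ be the upper $\alpha$ quantile of the result.

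**Corollary 1.1.** *Under the assumptions of Theorem 1, for any sequence of learners and fixed $\alpha,\eta>0$ with $\alpha+\eta<1$,*

$$
\mathbb P_1(t>q^*_\alpha+\eta)\le\mathbb P_0(t>q^*_{\alpha+\eta})+o(1).
$$

## 4 Application to Sparse Genetic Effects

In this section and the next, $Z$ has i.i.d. $N(0,1)$ entries, $M=0$ and $p\to\infty$. Fix $\nu\in(\frac12,1)$ and $r>0$. Let the $\phi_j$ be independent, with

$$
\phi_j=\pm\sigma\sqrt{2r\log p/n}\quad\text{with probability }p^{-\nu}/2\text{ each},
$$

and $\phi_j=0$ otherwise. We assume $p^{1-\nu}\log p=o(\sqrt n)$. This is the range in which Ingster et al. (2010) find the sharp boundary for known variance. It allows $p\gg n$, for example $p=n^2$ with $\nu=0.8$.

For the upper bound we use $K$-fold pre-validation of a clipped score, as in Donoho and Jin (2008). For each fold, let $T$ index the observations outside it.

1. Compute $A=Z_T^Ty_T/\|y_T\|$.
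2. Set $\hat\phi_j=\operatorname{sign}(A_j)\,1\{|A_j|>\sqrt{2\ell\log p}\}$.
3. For $i$ in the fold, set $y_{PV,i}=z_i^T\hat\phi/\|\hat\phi\|$, or $0$ if $\hat\phi=0$. Here $z_i^T$ is row $i$ of $Z$.

**Theorem 2.** *In this setting:*

1. *If $(1-R^2)r<\rho(\nu)$, the conclusion of Theorem 1 holds.*
2. *If $(1-R^2)r>\rho(\nu)$, there are fixed $K$ and $\ell$ for which the test $t>\log p$, with the learner above, has size tending to 0 and power tending to 1.*
3. *If $y_T$ is replaced by its residual on $[\mathbf 1,X_T]$, the conclusion of part 2 holds whenever $r>\rho(\nu)$. If $r<\rho(\nu)$, power minus size tends to zero for every test based on $(X,Z,y)$.*

For given $p$ and effect sizes, $r$ is proportional to $n$. The sample size required by pre-validation is therefore larger by exactly the factor $1/(1-R^2)$, the same as if the external predictors had never been recorded. The proof is in Appendix B.

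## 5 Application to Dense Genetic Effects

Now take Gaussian random effects, as in the heritability example of Shang et al. Let $p=o(n)$, $R>0$ and

$$
\phi\sim N\big(0,\ \sigma^2\theta\,n^{-1}\sqrt{2/p}\;I_p\big),\qquad\theta>0\text{ fixed}.
$$

No perturbation is used in this section, and the null parameters are treated as known. Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A test has *efficiency* $\mathcal E$ if its size tends to $\alpha$ and its power tends to $\Phi(\mathcal E\theta-z_\alpha)$. For given $p$ and effect variance, $\theta$ is proportional to $n$, so $\mathcal E$ is a ratio of sample sizes.

Let $H=Z(Z^TZ)^{-1}Z^T$, let $D$ be its diagonal part, and put $B=(H-D)/\sqrt{2p}$. For $\kappa\ge0$ define

$$
y_{PV,i}=\exp(\kappa F_i^2)\,\big[(I-D)^{-1}(H-D)y\big]_i,\qquad F_i=s^{-2}\sum_{j,l\ne i}B_{jl}\,y_jy_l. \tag{4}
$$

The $i$th prediction does not involve $y_i$. The case $\kappa=0$ is leave-one-out least squares.

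**Theorem 3.** *In this setting, the most powerful test has efficiency 1, and the most powerful test based on $(Z,y)$ has efficiency $1-R^2$. Moreover:*

1. *Least squares pre-validation, with a nonrandom upper critical value, has efficiency $\sqrt{(2-2R^2)/(2-R^2)}$.*
2. *For any learner and nonrandom critical values giving size at most $\alpha+o(1)$, the power is at most $\Phi(\theta\sqrt{1-R^4}-z_\alpha)+o(1)$. The learner (4) with $\kappa=1/4$ attains this bound.*
3. *The learner (4) with $\kappa=1/\{4(1-R^2)\}$ has efficiency 1 when the test rejects for*
$$
t>\sqrt{(1-R^2)/2}\;\big\{z_\alpha-\sigma^{-2}\beta_0^TX^TBX\beta_0\big\}.
$$

The ratio of the efficiencies in parts 2 and 1 is at most $\sqrt{9/8}$. With nonrandom critical values, no learner improves on least squares by more than about 6%.

Part 3 is possible because the optimal statistic splits into three terms:

$$
(y-X\beta_0)^TB(y-X\beta_0)=y^TBy-2y^TBX\beta_0+\beta_0^TX^TBX\beta_0 .
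$$

The learner supplies the first, the second-stage regression supplies the second, and the critical value supplies the third. The multiplier in (4) is nearly constant in $i$, but its small variation gives the first two terms the right relative weight. The proof is in Appendix C.

## 6 Discussion

In the models studied here, adjusting for the external predictors only at the second stage can improve local power but cannot move a detection boundary. For sparse effects, a different learner does not help. The remedy is to adjust the response within each training set, as in Theorem 2.

Some cases remain open. First, the bootstrap in Algorithm 3 of Shang et al. resamples residuals, and the test of Höfling and Tibshirani permutes rows. Their critical values use more of $y$ than $(\hat\beta,\hat\sigma^2)$. Our lower bound covers them only when they are within $o_P(1)$ of critical values that we allow. Second, the proofs rely on Gaussian $\Xi$ and $\epsilon$, and do not treat a logistic second stage. Last, Theorem 3 does not address dense effects when $p$ is comparable to $n$ or larger.

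## A Proof of Theorem 1 and Corollary 1.1

Constants $C$ do not depend on $n$. For functions of a standard normal vector, let $\Pi_k$ be the $L^2$ projection onto polynomials of degree at most $k$. We use three standard facts, in which $F$ may be vector-valued.

- **(G1)** $\mathbb E\|F-\Pi_kF\|^2\le\mathbb E\|\nabla F\|^2/k$. If $F=\Pi_kF$, then $\mathbb E\|\nabla F\|^2\le k\,\mathbb E\|F\|^2$.
- **(G2)** If $F=\Pi_kF$, then $\mathbb E\|F\|^4\le9^k(\mathbb E\|F\|^2)^2$.
- **(G3)** If $U,U'$ are jointly Gaussian standard normal vectors with cross-covariance $RI$, then $\|\mathbb E[f(U)\mid U']\|_2\le\|f(U)\|_{1+R^2}$.

The first follows from the Hermite expansion. The other two are forms of Nelson's hypercontractive inequality (Janson, 1997, Chapter 5). The vector case of (G2) follows from the scalar case by Minkowski's inequality.

**Lemma 1.** *Let $U$ be a standard normal vector independent of a pair $(A,\omega)$. Suppose that $(A,U+\omega)$ is within total variation $\delta$ of a pair $(A',U')$ in which $U'$ is standard normal and independent of $A'$. Let $P_a$ be a measurable family of vector-valued polynomials of degree at most $d$, with $\mathbb E\|P_a(U)\|^2\le1$. Then for every real $\lambda$,*

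$$
\mathbb E\min\big\{1,\|P_A(U+\lambda\omega)-P_A(U)\|^2\big\}\le C(d,\lambda)\sqrt\delta .
$$

*Proof.* By splitting into Hermite components and rescaling, we may assume that every $P_a$ is a pure component of degree $k\ge1$ with $\mathbb E\|P_a(U)\|^2=1$. Condition on $(A,\omega)$. In the expansion

$$
P_A(U+\lambda\omega)=\sum_{l=0}^k\frac{\lambda^l}{l!}\,\partial_\omega^lP_A(U),
$$

term $l$ is a pure component of degree $k-l$, so the terms are orthogonal. Put $m_\lambda=\mathbb E_U\|P_A(U+\lambda\omega)-P_A(U)\|^2$ and $Y=\|P_A(U+\omega)\|^2$. Orthogonality gives

$$
m_\lambda\le\max(1,\lambda^{2k})\,m_1,\qquad\mathbb E_UY=1+m_1 .
$$

Let $\tilde Y=Y\min(1,2/\mathbb E_UY)\le Y$. Its mean is $1+\min(1,m_1)$, and $\mathbb E_U\tilde Y^2\le4\cdot9^k$ by (G2). Since $\min(x,L)\ge x-x^2/(4L)$ for $L>0$,

$$
\mathbb E_U\min(Y,L)\ge1+\min(1,m_1)-9^k/L .
$$

On the other hand, comparison with $(A',U')$ gives $\mathbb E\min(Y,L)\le1+L\delta$. Hence $\mathbb E\min(1,m_1)\le9^k/L+L\delta$, whose infimum over $L$ is $2\cdot3^k\sqrt\delta$. Jensen's inequality and the bound on $m_\lambda$ finish the proof. ∎

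We next choose coordinates. Write $M=M(Z)$ and define

$$
g=\frac{\Xi\beta_0+\epsilon}{s},\quad\Lambda=\Big(\Sigma-\frac{\Sigma\beta_0\beta_0^T\Sigma}{s^2}\Big)^{1/2},\quad b=\frac{\Lambda^{-1}\Sigma\beta_0}{s},\quad W=\Xi\Lambda^{-1}-gb^T .
$$

The matrix $\Lambda$ is invertible because $\sigma>0$. The entries of $g\in\mathbb R^n$ and $W\in\mathbb R^{n\times e}$ are i.i.d. standard normal and independent of $(Z,\phi)$. The null data are

$$
y=M\beta_0+sg,\qquad X=M+(gb^T+W)\Lambda .
$$

The alternative data are given by the same formulas with $(g,W)$ replaced by

$$
g'=g+\vartheta,\qquad W'=W-\vartheta b^T,\qquad\text{where }\vartheta=Z\phi/s .
$$

This replacement leaves $X$ unchanged.

Let $\delta\to0$ be the distance in Theorem 1, which is the distance between $(Z,g+\gamma\vartheta)$ and $(Z,g)$. Fix $\lambda_0>0$ with $\gamma_0^2:=1+\lambda_0^2\|b\|^2\le\gamma^2$. We claim that

$$
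d_{TV}\big((Z,g',W+\lambda_0\vartheta b^T),\,(Z,g,W)\big)\le\delta. \tag{5}
$$

Indeed, the matrix $[g,W]$ is shifted by $\vartheta[1,\lambda_0b^T]$. After a rotation of its columns, one column is shifted by $\gamma_0\vartheta$ and the others are not shifted. That column can be simulated from $g+\gamma\vartheta$ by shrinking and adding noise, which preserves the null. This proves (5). In particular, $(Z,g')$ is within $\delta$ of $(Z,g)$.

Call a vector $P(Z,g;W)$ of fixed dimension *admissible* if, for each $(Z,g)$, it is a polynomial of degree at most 2 in $W$ with $\mathbb E_W\|P\|^2\le C$. Apply Lemma 1 with $A=(Z,g')$, $U=W$, $\omega=\lambda_0\vartheta b^T$ and $\lambda=-1/\lambda_0$. By (5), every admissible $P$ satisfies

$$
P(Z,g';W')=P(Z,g';W)+o_P(1)=O_P(1). \tag{6}
$$

The next lemma deals with the critical value. For a function $f(X,Z)$, let $f_g$ denote the map $W\mapsto f(M+(gb^T+W)\Lambda,Z)$. When applied to $f_g$, the projection $\Pi_k$ and the norm $\|\cdot\|_2$ refer to $W$.

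**Lemma 2.** *For any sequence of functions $q(X,Z)$, let $f^a=1\{q<a\}$. Then for each fixed $k$,*

$$
\mathbb E\sup_{a\in\mathbb R}\|\Pi_k(f^a_g-f^a_{g'})\|_2\to0 .
$$

*Proof.* First take a single indicator $f$. Let $G_\alpha(g)$ be the coefficients of $f_g$ in the orthonormal Hermite basis, indexed by multi-indices $\alpha=(\alpha_{ij})$. Put $G=(G_\alpha)_{|\alpha|\le k}$, so that $\|G\|\le1$. Differentiating the Gaussian density gives

$$
\partial_{g_i}G_\alpha=\sum_jb_j\sqrt{\alpha_{ij}+1}\;G_{\alpha+1_{ij}},
$$

where $1_{ij}$ is the unit multi-index. By Cauchy–Schwarz,

$$
\|\nabla G\|^2\le\|b\|^2\sum_{|\alpha|\le k+1}|\alpha|\,G_\alpha^2\le(k+1)\|b\|^2 .
$$

Given $Z$, let $G^{(l)}$ be the projection of $G$ onto polynomials of degree at most $l$ in $g$. By (G1), the mean of $\min(1,\|G-G^{(l)}\|)$ is at most $\|b\|\sqrt{(k+1)/l}$ at $g$. At $g'$ it is larger by at most $\delta$. Lemma 1 with $A=Z$, $U=g$ and $\omega=\vartheta$ gives $\|G^{(l)}(g')-G^{(l)}(g)\|=o_P(1)$. Letting $n\to\infty$ and then $l\to\infty$, we obtain

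$$
\mathbb E\|\Pi_k(f_g-f_{g'})\|_2=\mathbb E\|G(g)-G(g')\|\to0. \tag{7}
$$

For uniformity in $a$, let $c_j$ be the $j/m$ quantile of $q$ given $Z$, with $c_0=-\infty$ and $c_m=\infty$. The events $E_j=\{c_j<q<c_{j+1}\}$ have conditional probability at most $1/m$. If $c_j<a\le c_{j+1}$, then $f^a$ and $1\{q\le c_j\}$ differ only on $E_j$.

Put $\pi_j(g)=\mathbb P(E_j\mid Z,g)$. The supremum in the lemma is at most a sum of $m$ terms covered by (7), plus $\max_j\pi_j(g)^{1/2}+\max_j\pi_j(g')^{1/2}$.

The vector $g$ depends on $\Xi$ only through $\Xi\beta_0$, with coordinatewise correlation $R$. By (G3) and Jensen's inequality, $\mathbb E\pi_j(g)^2\le m^{-2/(1+R^2)}$. Therefore

$$
\mathbb E\max_j\pi_j(g)^2\le m^{-(1-R^2)/(1+R^2)} .
$$

The same bound holds at $g'$ after adding $\delta$. Let $n\to\infty$ and then $m\to\infty$. ∎

**Lemma 3.** *Let $P$ be admissible, let $a(Z,g)$ be real-valued, and let $\Psi(Z,g;\cdot)$ be bounded by $C$ and $C$-Lipschitz. With $f^a$ as in Lemma 2, put*

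$$
J(Z,g,W)=f_g^{a(Z,g)}(W)\,\Psi\big(Z,g;P(Z,g;W)\big).
$$

*Then $\mathbb EJ(Z,g',W')-\mathbb EJ(Z,g,W)\to0$.*

*Proof.* Write $a'=a(Z,g')$ and $\psi(W)=\Psi(Z,g';P(Z,g';W))$. Since $X$ is unchanged, $J(Z,g',W')=f_g^{a'}(W)\psi(W')$. By (6), replacing $\psi(W')$ with $\psi(W)$ changes the expectation by $o(1)$.

By both parts of (G1), $\|\psi-\Pi_k\psi\|_2\le C/\sqrt k$. Thus

$$
\big|\mathbb E_W[(f_g^{a'}-f_{g'}^{a'})\psi]\big|\le C\sup_a\|\Pi_k(f_g^a-f_{g'}^a)\|_2+C/\sqrt k .
$$

Lemma 2 now gives $\mathbb EJ(Z,g',W')=\mathbb EJ(Z,g',W)+o(1)$. As $W$ is independent of $(Z,g')$, the last expectation is within $C\delta$ of $\mathbb EJ(Z,g,W)$. ∎

It remains to put the test into this form. Let

$$
S=(t,\zeta),\qquad\zeta=\sqrt n\big(\hat\beta-(0,\beta_0),\ \hat\sigma^2-\sigma^2\big).
$$

Put $\bar X=M+gb^T\Lambda$ and $\Omega=\{\|\bar X\|_F^2+\|y\|^2\le C_0n\}$. This event depends only on $(Z,g)$. By taking $C_0$ large and using (5), its limiting probability can be made arbitrarily close to one under both hypotheses.

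**Lemma 4.** *For any sequence of learners, there are a function $\bar S$ and an admissible $P$, both zero off $\Omega$, such that on $\Omega$*

$$
S=\bar S(Z,g)+P(Z,g;W)+o_P(1)
$$

*under the null. The same holds under the alternative, with $(g',W')$ in place of $(g,W)$.*

*Proof.* Center $y_{PV}$ and scale it to a unit vector $u\perp\mathbf 1$, which does not change $t$. If $y_{PV}$ is constant, take any such $u$ and set the first coordinates of $\bar S$ and $P$ to zero.

Let $\mathcal G$ be $n^{-1}$ times the Gram matrix of $[\mathbf 1,\sqrt n\,u,X,y]$. Put $\bar{\mathcal G}=\mathbb E_W\mathcal G$ and $\mathcal D=\sqrt n(\mathcal G-\bar{\mathcal G})$. Since $X=\bar X+W\Lambda$, the entries of $\mathcal D$ are fixed linear combinations of entries of $n^{-1/2}(W^TW-nI)$ and $n^{-1/2}[\mathbf 1,\sqrt n\,u,\bar X,y]^TW$. So $\mathcal D1_\Omega$ is admissible. By (6), it is $O_P(1)$ under both hypotheses.

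The block of $\bar{\mathcal G}$ belonging to $[\mathbf 1,\sqrt n\,u,X]$ has quadratic form

$$
n^{-1}\|v_0\mathbf 1+v_1\sqrt n\,u+\bar Xv\|^2+\|\Lambda v\|^2 .
$$

If this is at most 1, then $\|v\|\le C$, and on $\Omega$ it follows that $v_0^2+v_1^2\le C$. Hence the smallest eigenvalue of the block is bounded below, and $\bar{\mathcal G}$ stays in a fixed compact set.

On a neighborhood of that set, $(t/\sqrt n,\hat\beta,\hat\sigma^2)$ is a fixed smooth function of $\mathcal G$. Taylor expansion at $\bar{\mathcal G}$ gives the claim, with $P$ linear in $\mathcal D$ and remainder $O_P(n^{-1/2})$. ∎

*Proof of Theorem 1.* It suffices to treat an arbitrary sequence of tests. We consider the upper tail; the lower tail follows by changing the sign of the learner.

Write $\bar S=(\bar t,\bar\zeta)$ and $N=(0,\bar\zeta)+P$. Under the null, $\zeta=O_P(1)$ by least squares theory, so $\bar\zeta=O_P(1)$. By (5) and (6), $N=O_P(1)$ under both hypotheses.

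Let $k_h$ be the density of $hV$. Let $q_w(X,Z)$ be the upper critical value when the perturbed $\zeta$ equals $w$. An $o_P(1)$ change in the mean of $hV$ is negligible in total variation. So by Lemma 4, under either hypothesis, the rejection probability is within $\mathbb P(\Omega^c)+o(1)$ of

$$
\iint\mathbb E\big[1\{q_w(X,Z)<\bar t+v\}\,k_h\big((v,w)-N\big)\big]\,dv\,dw .
$$

For fixed $(v,w)$, Lemma 3 shows that the integrands under the two hypotheses differ by $o(1)$. They are uniformly bounded, so their integrals over a ball of fixed radius $L$ also differ by $o(1)$. The integral outside the ball is at most $\mathbb P(\|N+hV\|>L)$. Let $n$, $L$ and $C_0$ tend to infinity, in that order. ∎

*Proof of Corollary 1.1.* Under both hypotheses, $\|X\|_F=O_P(\sqrt n)$, and $\hat\sigma^2\to\sigma^2$ in probability by the preceding proof. Perturbing $(\hat\beta,\hat\sigma^2)$ therefore changes the law of $y^*$ by $O_P(h)$ in total variation.

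Let $\tilde q$ be the upper $\alpha+\eta/2$ quantile of the perturbed bootstrap. Outside an event whose limiting probability vanishes as $h\to0$, we have $q^*_{\alpha+\eta}\le\tilde q\le q^*_\alpha$ and $|\tilde t-t|\le\eta/2$. Then

$$
t>q^*_\alpha+\eta\ \Longrightarrow\ \tilde t>\tilde q+\eta/2\ \Longrightarrow\ t>q^*_{\alpha+\eta}.
$$

Apply Theorem 1 to the middle event and let $h\to0$. ∎

## B Proof of Theorem 2

By scaling, take $\sigma=1$, so that $s^{-2}=1-R^2$. Our assumption gives $\|\phi\|^2=o_P(n^{-1/2})$.

**Part 1.** Choose $\gamma>1$ with $\gamma^2(1-R^2)r<\rho(\nu)$, and put $\varphi=\gamma\phi/s$. Under the effect $\gamma\phi$, the rows of $(Z,y/s)$ are conditionally i.i.d. Gaussian with the first of the covariance matrices

$$
\begin{pmatrix}I&\varphi\\\varphi^T&1+\|\varphi\|^2\end{pmatrix},\qquad\begin{pmatrix}I+\varphi\varphi^T&\varphi\\\varphi^T&1\end{pmatrix}.
$$

These agree outside a two-dimensional subspace. On that subspace, both are close to the identity and they differ by $O(\|\varphi\|^2)$. The Kullback–Leibler divergence for $n$ rows is thus $O(n\|\varphi\|^4)=o_P(1)$. By Pinsker's inequality, we may use the second matrix.

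In that model $y$ has its null law and is independent of $\varphi$. Given $y$, the vector $Z^Ty/\|y\|\sim N(\|y\|\varphi/s,I)$ is sufficient. Its nonzero means have absolute value

$$
\{2\gamma^2(1-R^2)r\log p\}^{1/2}(1+o_P(1)).
$$

Reducing the means and attaching random signs can be done by randomizations that preserve the null. So (3) implies the hypothesis of Theorem 1.

**Part 2.** Choose $K$ so that $r'=(1-1/K)(1-R^2)r>\rho(\nu)$, and use folds of nearly equal size. There is $\ell\in(0,1)$ with

$$
\chi:=1-\nu-(\sqrt\ell-\sqrt{r'})_+^2>(1-\ell)/2. \tag{8}
$$

As in Donoho and Jin (2004), one can take $\ell$ close to $\min(4r',1)$.

Fix a fold and put $s_\phi^2=s^2+\|\phi\|^2$. Given $(\phi,y_T)$,

$$
A\sim N\big(\|y_T\|\phi/s_\phi^2,\ I-\phi\phi^T/s_\phi^2\big).
$$

Replacing the covariance by $I$ costs $O(\|\phi\|^2)$ in total variation. The nonzero means have absolute value $\sqrt{2r'\log p}\,(1+o_P(1))$. Since $\ell<1$, we have $\hat\phi\ne0$ with probability tending to one under both hypotheses.

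Among the selected coordinates, let $N_+$ have the sign of $\phi_j$, let $N_-$ have the opposite sign, and let $N_0$ have $\phi_j=0$. Each count is conditionally binomial. Under the alternative, normal tail estimates give

$$
N_+=p^{\chi+o_P(1)},\qquad N_-=o_P(N_+),\qquad N_0=O_P(p^{1-\ell}).
$$

By (8), there is $\eta>0$ such that, with probability tending to one,

$$
\mu:=\frac{\sqrt n\,\phi^T\hat\phi}{\|\hat\phi\|}=\frac{\sqrt{2r\log p}\,(N_+-N_-)}{\sqrt{N_++N_-+N_0}}\ge p^\eta .
$$

Under the null, $\mu=0$. Write $\mu_1,\dots,\mu_K$ for the values in the $K$ folds.

Given $\phi$ and the training data, the scores within a fold are i.i.d. standard normal. They are independent of that fold's rows of $X$ and $\epsilon$, and have covariance $\mu/\sqrt n$ with $z_i^T\phi$. Chebyshev's inequality in each fold gives $\|y_{PV}\|^2=n+O_P(\sqrt n)$, $[\mathbf 1,X]^Ty_{PV}=O_P(\sqrt n)$ and

$$
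y_{PV}^T(Z\phi+\epsilon)=\frac{\sqrt n}{K}\sum_k(1+o(1))\mu_k+O_P(\sqrt n).
$$

Also $[\mathbf 1,X]^T(Z\phi+\epsilon)=O_P(\sqrt n)$, and $n^{-1}[\mathbf 1,X]^T[\mathbf 1,X]$ has a positive definite limit. Since $Qy=Q(Z\phi+\epsilon)$,

$$
t=(1+o_P(1))\,K^{-1}\sum_k\mu_k+O_P(1).
$$

This is $O_P(1)$ under the null. Under the alternative it exceeds $p^\eta/2$ with probability tending to one.

**Part 3.** Let the columns of $O$ be an orthonormal basis for the complement of $[\mathbf 1,X_T]$. Training on the residual is the same as training on $(O^TZ_T,O^Ty_T)$. Given $X_T$ and $\phi$, these are $|T|-e-1$ i.i.d. rows from the model with $\beta_0=0$. So the proof of part 2 applies with $r'=(1-1/K)r$.

Finally, $X$ is independent of $(Z,y-X\beta_0)$ and has the same law under both hypotheses. The total variation bound in part 1, with $R=0$ and $\gamma=1$, proves the last claim. ∎

## C Proof of Theorem 3

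Take $\sigma=1$ and write $c=1-R^2$. All expansions are under the null, and moments are conditional on $Z$. With $g=y/s$ and $W$ as in Appendix A,

$$
\epsilon=\sqrt c\,g+R\xi,\qquad X\beta_0=\frac{R}{\sqrt c}\,(Rg-\sqrt c\,\xi),
$$

where $\xi=-W\Lambda\beta_0/R$ is standard normal and independent of $(Z,g)$.

**The likelihood ratio.** Since $p=o(n)$, all eigenvalues of $Z^TZ$ are $n(1+o_P(1))$, uniformly. Hence $\max_iH_{ii}=O_P((p+\log n)/n)$. The matrix $B$ has zero diagonal and satisfies

$$
2\|B\|_F^2\xrightarrow{P}1,\qquad\|B\|_{op}\to0,\qquad\max_i\sum_jB_{ij}^2=O_P(\log n/n). \tag{9}
$$

Lindeberg's theorem in the eigenbasis of $B$ shows that

$$
F=g^TBg,\qquad G=\sqrt2\,\xi^TBg,\qquad N=\xi^TB\xi
$$

converge jointly to independent standard normals.

Under the alternative, given $Z$, the covariance of $y-X\beta_0$ has $p$ eigenvalues $1+a_j$, with $a_j=\theta\sqrt{2/p}\,(1+o_P(1))$ uniformly. The other eigenvalues equal 1. Let $\tilde\epsilon_j$ be the corresponding coordinates of $\epsilon$. The log likelihood ratio is

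$$
\frac12\sum_{j\le p}\Big\{\frac{a_j\tilde\epsilon_j^2}{1+a_j}-\log(1+a_j)\Big\}=\theta\,\frac{\epsilon^TH\epsilon-p}{\sqrt{2p}}-\frac{\theta^2}2+o_P(1).
$$

Now $\epsilon^TD\epsilon-p$ has mean zero and variance $o_P(p)$. So the log likelihood ratio equals $\theta\Delta-\theta^2/2+o_P(1)$, where

$$
\Delta=\epsilon^TB\epsilon=\Delta'+R^2N,\qquad\Delta'=cF+\sqrt{2c}\,RG. \tag{10}
$$

By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), a one-sided test based on a linear combination of $F,G,N$ has efficiency equal to its limiting correlation with $\Delta$. The likelihood ratio test has efficiency 1. For $(Z,y)$ alone, the same computation holds with $c\theta$ in place of $\theta$.

**Lemma 5.** *For the learner (4), $\;t=\sqrt{2c}\,(1-2\kappa)F+RG+o_P(1)$.*

*Proof.* Put $w=Bg$ and $d_i=(1-H_{ii})^{-1}$. By (9), $\|w\|^2\xrightarrow{P}1/2$ and $\max_i|w_i|=O_P(n^{-1/2}\log n)$. Since $F_i=F-2g_iw_i$, the predictor is a positive multiple of the vector $v$ with

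$$
v_i=d_iw_i\exp\{\kappa(F_i^2-F^2)\}=d_iw_i-4\kappa Fd_ig_iw_i^2+O_P(n^{-3/2}\log^4n),
$$

uniformly in $i$. Thus $\|v-w\|=o_P(1)$ and

$$
\epsilon^Tv=\sum_id_i\epsilon_iw_i-4\kappa F\sum_id_i\epsilon_ig_iw_i^2+o_P(1).
$$

We may replace $d_i$ by 1. In the first sum, the error is a bilinear form in $(\epsilon,g)$ with zero diagonal and Frobenius norm $o_P(1)$. In the second, its mean absolute value is at most $\max_i|d_i-1|\,\|B\|_F^2$, because $w_i$ is independent of $(\epsilon_i,g_i)$.

Next,

$$
\sum_i\epsilon_ig_iw_i^2=\sqrt c\,\|w\|^2+\sqrt c\sum_i(g_i^2-1)w_i^2+R\sum_i\xi_ig_iw_i^2 .
$$

The last two sums have mean zero. Let $m=\sum_i(\sum_jB_{ij}^2)^2$, which is $o_P(1)$ by (9). The last sum has variance $3m$. By the Gaussian Poincaré inequality, the other has variance at most $24m+16\|B\|_{op}^2\|B\|_F^2$. Therefore

$$
\epsilon^Tv=\epsilon^TBg-2\kappa\sqrt c\,F+o_P(1)=\sqrt c\,(1-2\kappa)F+RG/\sqrt2+o_P(1).
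$$

Finally, $X^TBg=O_P(1)$ and $\mathbf 1^TBg=o_P(\sqrt n)$ by (9). So $\|(I-Q)v\|=o_P(1)$, while $\|(I-Q)\epsilon\|=O_P(1)$. It follows that $t=\sqrt2\,\epsilon^Tv+o_P(1)$. ∎

**The three learners.** For $\kappa=0$, the limit of $t$ has variance $1+c$ and covariance $\sqrt{2c}$ with $\Delta$. This proves part 1.

For $\kappa=1/4$, we have $t=\Delta'/\sqrt{2c}+o_P(1)$. Its limiting correlation with $\Delta$ is $\sqrt{1-R^4}$, which proves the attainment in part 2.

For part 3, note that

$$
\beta_0^TX^TBX\beta_0=\frac{R^2}{c}\big(R^2F-\sqrt{2c}\,RG+cN\big).
$$

With $\kappa=1/(4c)$, Lemma 5 and (10) give

$$
t=\frac{(2c-1)F+\sqrt{2c}\,RG}{\sqrt{2c}}+o_P(1)=\sqrt{c/2}\,\big(\Delta-\beta_0^TX^TBX\beta_0\big)+o_P(1).
$$

So the stated test is asymptotically the test $\Delta>z_\alpha$, which has efficiency 1.

**The bound in part 2.** Take any learner. Let the columns of $O$ be an orthonormal basis for the span of $\mathbf 1,y,y_{PV},Bg$, chosen as a function of $(Z,y)$. Let $\mathcal F$ be generated by $(Z,y,O^TW,W^TW)$. Both $t$ and $\Delta'$ are $\mathcal F$-measurable, and so is the rejection indicator $\psi$.

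Put $\xi_\perp=(I-OO^T)\xi$ and $\omega=\xi_\perp/\|\xi_\perp\|$. By rotation invariance, $\omega$ is uniform on the unit sphere orthogonal to $O$, whether we condition on $\mathcal F$ or only on $(Z,y)$. Since $O$ has at most four columns,

$$
N=\xi_\perp^TB\xi_\perp+O_P(\|B\|_{op})=n\,\omega^TB\omega+o_P(1).
$$

The law of $N$ given $(Z,y)$ tends to $N(0,1)$ in probability. Hence so does the law of $n\,\omega^TB\omega$ given $\mathcal F$. In any subsequential limit of $(\psi,\Delta',N)$, the variable $N$ is therefore independent of $(\psi,\Delta')$.

The likelihood ratios are uniformly integrable, because their limit has mean one. Integrating out $N$ in (10), the limiting power is

$$
\mathbb E\big[\psi\exp\{\theta\Delta'-\theta^2(1-R^4)/2\}\big],\qquad\Delta'\sim N(0,1-R^4),\quad\mathbb E\psi\le\alpha .
$$

By the Neyman–Pearson lemma, this is at most $\Phi(\theta\sqrt{1-R^4}-z_\alpha)$. ∎
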